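\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\DLT}{\mathsf{DLOGTIME}}
\newcommand{\SiLU}{\mathsf{SiLU}}
\newcommand{\Softplus}{\mathsf{Softplus}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\round}{round}

\title{Almost-Linear-Size Threshold Circuits for State-Space Models and Mamba}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective state-space models (SSMs) and Mamba with $\poly(n)$ precision and a constant number of layers are known to lie in $\DLT$-uniform $\TC$. The known circuits have unspecified polynomial size, at least quadratic in the sequence length $L$ and in the precision $p$. We show that constant depth costs almost no extra work. If a forward pass takes $T$ scalar operations, then for every $\epsilon>0$ it has $\DLT$-uniform constant-depth threshold circuits with $O((Tp)^{1+\epsilon})$ wires. No bound on the weights and no stability assumption is needed. For fixed dimensions the size is $O((Lp)^{1+\epsilon})$, almost linear in the length of the input, and we prove unconditionally that $\epsilon$ cannot be replaced by $o(1)$. For precision between logarithmic and subpolynomial we determine the whole tradeoff: the optimal number of wires at depth $d$ is $L^{1+2^{-\Theta(d)}}$. The proof gives uniform almost-linear-size threshold circuits for the exponential, the logarithm, and exactly rounded floating-point summation.
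\end{abstract}

\section{Introduction}

Recurrent networks process a sequence in linear time, but only one token after another. Transformers~\cite{v17} process all tokens at once, at a cost that is quadratic in the sequence length. State-space models (SSMs), and Mamba~\cite{gd23,dg24} in particular, were designed to have linear cost and parallel evaluation together.

Circuit complexity makes the second property precise. Merrill, Petty and Sabharwal~\cite{mps24} placed log-precision diagonal SSMs in $\mathsf{L}$-uniform $\TC$. Chen, Li, Liang, Shi and Song~\cite{cll24}, using the floating-point circuits of Chiang~\cite{chi24}, strengthened this to $\poly(n)$ precision and $\DLT$-uniformity. These simulations give up the first property. On $L$ tokens at precision $p$, the convolutional evaluation in~\cite{cll24} forms about $L^2$ products, and each logarithm adds about $p$ Taylor terms of $p$ bits. Every arithmetic operation then costs a further polynomial. The usual parallel scan has linear cost, but it takes $\Theta(\log L)$ rounds. This leaves a question: {\it Can Mamba at $\poly(n)$ precision be evaluated in uniform constant depth with essentially no more work than its recurrence?}

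\begin{table}[!ht]
\centering
\caption{Constant-depth threshold circuits for SSMs and Mamba. Here $T$ is the operation count of a block, which is $\Theta(L)$ for fixed dimensions, and $d$ is the circuit depth. The last two rows are for fixed dimensions and $p\ge 48\log L$.}
\label{tab:compare}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Precision $p$ & Uniformity & Wires \\ \hline
\cite{mps24} & $O(\log n)$ & $\mathsf{L}$ & $\poly(n)$ \\ \hline
\cite{cll24} & $\poly(n)$ & $\DLT$ & $\poly(n)$ \\ \hline
Theorem~\ref{thm:mamba} & any & $\DLT$ & $O((Tp)^{1+\epsilon})$ \\ \hline
Corollary~\ref{cor:tight}, Part 1 & $\poly(L)$ & none required & at least $(Lp)^{1+2^{-O(d)}}$ \\ \hline
Corollary~\ref{cor:tight}, Part 2 & $L^{o(1)}$ & $\DLT$ or none & $L^{1+2^{-\Theta(d)}}$ \\ \hline
\end{tabular}
\end{table}

We show that it can (Table~\ref{tab:compare}). Our contributions beyond~\cite{mps24,chi24,cll24} are the following.
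\begin{itemize}
\item The floating-point operations used in~\cite{chi24,cll24}, including $\exp$, $\ln$ and exactly rounded iterated sums, have uniform constant-depth circuits of almost linear size (Lemma~\ref{lem:float}).
\item Selective SSMs and Mamba have $\DLT$-uniform $\TC$ circuits with $O((Tp)^{1+\epsilon})$ wires for every $\epsilon>0$ (Theorems~\ref{thm:ssm} and~\ref{thm:mamba}). The dimensions may grow, and the weights are arbitrary and are part of the input.
\item The exponent is optimal for fixed dimensions, and so is the exponential rate at which the overhead in $L$ decays with depth (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). These lower bounds use no complexity assumption.
\end{itemize}

\paragraph{Roadmap.} We review earlier work in Section~\ref{sec:related} and fix the models in Section~\ref{sec:prelim}. The circuits are built in Section~\ref{sec:main}, and the lower bounds are proved in Section~\ref{sec:hard}. Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app:int} contains the integer subroutines, and Appendix~\ref{app:unif} checks uniformity.

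\section{Related Work}\label{sec:related}

\paragraph{Complexity of State-Space Models.}
The closest results are~\cite{mps24,cll24}. Since then, Merrill et al.~\cite{mjl26} have placed general linear RNNs in $\mathsf{PNC}^1$ and shown that several non-diagonal variants are complete for $\mathsf{NC}^1$ or $\mathsf{PNC}^1$. Other recent work determines the groups that diagonal SSMs track at finite precision~\cite{skrc26}, relates SSMs to temporal logics~\cite{anl26}, and bounds the state size needed for function composition~\cite{zlws26}. Nowak, Cotterell and Boumasmoud~\cite{ncb26} show that expressivity depends on the arithmetic model, which is why we specify ours in detail. To our knowledge, none of these works gives a constant-depth simulation of subquadratic size.

\paragraph{Arithmetic in Small Depth.}
Hesse, Allender and Barrington~\cite{hab02} put division and iterated multiplication in $\DLT$-uniform $\TC$, with polynomial size. Size $\ell^{1+\epsilon}$ for $\ell$-bit division in logarithmic depth is due to H{\aa}stad and Leighton~\cite{hl86} and Shankar and Ramachandran~\cite{sr88}. Reif and Tate~\cite{rt92} obtained threshold circuits of almost linear size for iterated products, without $\DLT$-uniformity, and of polynomial size for analytic functions. Our circuits for products and division are uniform versions of these results. For the exponential we run Brent's binary splitting method~\cite{b76} in a radix so large that only constantly many stages remain. Our exact summation uses carry-free signed digits~\cite{a61}, which Goodrich and Eldawy~\cite{ge16} applied to parallel floating-point summation.

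\paragraph{Sparse Threshold Circuits.}
Impagliazzo, Paturi and Saks~\cite{ips97} proved the size--depth tradeoff for parity from which our lower bound follows by a reduction. Allender and Kouck\'y~\cite{ak10} used self-reducibility to shrink polynomial-size circuits to size $n^{1+\epsilon}$. Trees whose fan-in grows from level to level give size $n^{1+2^{-\Omega(d)}}$ in~\cite{bbl92,ct19}. We apply that idea to the scan. The result is a multilevel form of the chunked algorithm of Dao and Gu~\cite{dg24}.

\section{Preliminaries}\label{sec:prelim}

Sections~\ref{sec:cc}, \ref{sec:fp} and~\ref{sec:mb} define circuits, arithmetic and Mamba, in that order.

\paragraph{Notation.} We write $[L]=\{1,\dots,L\}$, $\log$ for the binary logarithm, and $\ln$ for the natural one. The sequence length is $L\ge4$, the precision is $p\ge2$, and $\ov p:=p+\lceil\log L\rceil$.

\subsection{Circuit Complexity}\label{sec:cc}

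A threshold circuit has $\mathsf{NOT}$ gates and unbounded fan-in $\mathsf{AND}$, $\mathsf{OR}$ and $\mathsf{MAJORITY}$ gates. Its \emph{size} is its number of wires. Our circuit families are indexed by a constant number of integers (lengths, dimensions, precision), whose sum we call $n$.

\begin{definition}[Uniformity~\cite{bis90}]
A family is $\DLT$-uniform, or simply uniform, if its gates have $O(\log n)$-bit names and a deterministic machine, given the indices in binary, decides in time $O(\log n)$ the type of a named gate and whether two named gates are joined by a wire.
\end{definition}

\begin{definition}[Almost linear]
A task on $\ell$-bit inputs is \emph{almost linear} if, for every $\epsilon>0$, it is solved by a uniform family of threshold circuits of constant depth and size $O(\ell^{1+\epsilon})$. The depth may depend on $\epsilon$.
\end{definition}

We use three known results.

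\begin{fact}[\cite{hab02}]\label{fact:hab}
Iterated addition, iterated multiplication and division with remainder of binary integers have uniform threshold circuits of constant depth and polynomial size.
\end{fact}

\begin{fact}[Columnsort~\cite{l85}]\label{fact:col}
If $s$ divides $r$ and $r\ge2(s-1)^2$, then an $r\times s$ array can be sorted by four rounds of sorting columns. The rounds are followed, respectively, by conversion from column-major to row-major order, the inverse conversion, a shift by $\lfloor r/2\rfloor$ places padded with $\pm\infty$, and the inverse shift.
\end{fact}

\begin{fact}[\cite{ips97}]\label{fact:ips}
There is an absolute constant $c>0$ such that every depth-$d$ circuit of linear threshold gates, with arbitrary weights, that computes the parity of $\ell$ bits has at least $\ell^{1+c3^{-d}}$ wires.
\end{fact}

\subsection{Floating-Point Numbers}\label{sec:fp}

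\begin{definition}[$p$-bit arithmetic, following~\cite{chi24,cll24}]\label{def:ops}
The set $\F_p$ consists of $0$ and the numbers $\mu2^e$ with integers $2^{p-1}\le|\mu|<2^p$ and $-2^p\le e<2^p$. The map $\round_p$ rounds to the nearest such number, with ties to even. The \emph{$p$-bit operations} are:
\begin{itemize}
\item negation, division, and the sum or product of any number of operands, which return $\round_p$ of the exact result;
\item $\exp$, $\ln$ and square root, which return an element of $\F_p$ with relative error at most $2^{-p}$.
\end{itemize}
\end{definition}

Exponents are $(p+1)$-bit integers, so these numbers cannot in general be converted to fixed point at polynomial cost. A result that is undefined, overflows or underflows is replaced by a fixed default for that case. As usual, error bounds are not asserted for such results.

\begin{fact}[Guard bits]\label{fact:guard}
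If $|z|\le M$ and $|\tilde z-z|\le2^{-2p-2}M$, then $|\round_p(\tilde z)-z|\le2^{-p}M$.
\end{fact}
\begin{proof}
Let $u=2^{-p}$. A number in $[1,1+u)$ rounds to $1$, and a number in $[1+u,2)$ moves by at most $u$. So rounding has relative error at most $u/(1+u)$. The total error is at most $(\frac{u}{1+u}(1+\frac{u^2}4)+\frac{u^2}4)M\le uM$.
\end{proof}

\subsection{Mamba Blocks}\label{sec:mb}

Let $\SiLU(z)=z/(1+e^{-z})$ and $\Softplus(z)=\ln(1+e^z)$.

\begin{definition}[Selective SSM]\label{def:ssm}
The input is a matrix $U$ with rows $U_1,\dots,U_L$, and the state matrix is $\mathrm{diag}(A_1,\dots,A_N)$.
\begin{enumerate}
\item \emph{Selection} produces matrices $B_t,C_t$ and step sizes $\Delta_{t,i}$. In the \emph{token-wise} form~\cite{gd23}, $B_t$ and $C_t$ are affine in $U_t$, and $\Delta_{t,i}$ is $\Softplus$ of an affine function of $U_t$. In the \emph{global} form~\cite{cll24}, $B_t=W^BUP^B$, $C_t=W^CUP^C$ and $\Delta_{t,i}=\Softplus(w_\Delta)\,W^\Delta UP^\Delta$ for all $t$ and $i$.
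\item \emph{Discretization} sets $a_{t,i}=\exp(\Delta_{t,i}A_i)$ and $b_{t,i}=(\ov B_tU_t)_i$. Row $i$ of $\ov B_t$ is row $i$ of $B_t$ multiplied by $(\Delta_{t,i}A_i)^{-1}(a_{t,i}-1)\Delta_{t,i}$ (zero-order hold) or by $\Delta_{t,i}$ (Euler rule).
\item The \emph{scan} computes $H_{t,i}=a_{t,i}H_{t-1,i}+b_{t,i}$, starting from $H_{0,i}=0$.
\item The output $Y$ has rows $Y_t=C_tH_t$.
\end{enumerate}
\end{definition}

\begin{definition}[Mamba]\label{def:mamba}
A block maps $X\in\F_p^{L\times D}$ to $\mathcal O(Y\odot\SiLU(\mathcal L_2(X)))$, where $Y$ is the output of a selective SSM on $U=\SiLU(\mathcal C(\mathcal L_1(X)))$. Here $\mathcal L_1,\mathcal L_2,\mathcal O$ are token-wise affine maps, $\mathcal C$ is a causal convolution, and $\odot$ is the entrywise product. A $K$-layer Mamba is a composition of $K$ blocks of the same shape.
\end{definition}

Our upper bounds also allow residual connections, RMS or layer normalization, and maps that act on each channel separately. The \emph{operation count} $T$ of an SSM or block is the number of scalar operations in these formulas, with schoolbook matrix products and with the scan run step by step. We write $m$ for the length of the longest inner product. Thus $LN\le T$ and $m\le T$. For fixed dimensions and kernel width, $T=\Theta(L)$, and in the token-wise form $m=O(1)$.

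\begin{definition}[$p$-bit evaluation]\label{def:eval}
A \emph{$p$-bit scan} of $a_1,b_1,\dots,a_L,b_L\in\F_p$ returns $\hat h_1,\dots,\hat h_L\in\F_p$ with
\begin{align}\label{eq:scan}
\Big|\hat h_t-\sum_{s\le t}b_sa_{s+1}\cdots a_t\Big|\le2^{-p}\sum_{s\le t}|b_sa_{s+1}\cdots a_t|.
\end{align}
A \emph{$p$-bit evaluation} of an SSM or of Mamba uses a $p$-bit scan for each state coordinate and $p$-bit operations for every other step.
\end{definition}

\begin{remark}\label{rem:sem}
The right side of~\eqref{eq:scan} is the error bound for rounding each term just once. The convolutional evaluation in~\cite{cll24} rounds each term several times, and the sequential recurrence rounds it up to $2L$ times. We do not reproduce the rounding errors of the sequential recurrence bit for bit. Neither do the earlier simulations: the hidden-state lemma of~\cite{cll24} takes $H_{t-1}$ as given, so it covers one step.
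\end{remark}

\section{Complexity of SSM and Mamba}\label{sec:main}

Sections~\ref{sec:int}--\ref{sec:float} make the cost almost linear in the precision. Section~\ref{sec:scan} does the same for the sequence length. Sections~\ref{sec:ssm} and~\ref{sec:mamba} combine the two.

We use the following convention to prove that a task is almost linear. Fix an integer $R\ge1$, and for input length $\ell\ge2$ let
\[
g:=2^{\lceil(\log\ell)/R\rceil},\qquad\text{so that}\qquad \ell\le g^R\le2^R\ell\quad\text{and}\quad\log\ell=O(g).
\]
Write $O^*(s)$ for $O(sg^c)$, where the hidden factor may depend on $R$ but \emph{the exponent $c$ does not}. It suffices to give, for each $R$, circuits of constant depth and size $O^*(\ell)$. An almost linear subroutine on $s=O^*(\ell)$ bits costs $O^*(s)$, as we see by taking $\epsilon=1/R$. A circuit from Fact~\ref{fact:hab} on $O^*(1)$ bits costs $O^*(1)$. Uniformity is checked for all the constructions together in Appendix~\ref{app:unif}.

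\subsection{Integer Arithmetic in Almost Linear Size}\label{sec:int}

The next two lemmas are proved in Appendix~\ref{app:int}. All items of an input list are written with the same number of bits.

\begin{lemma}[Sums and sorting]\label{lem:basic}
The following tasks are almost linear:
\begin{enumerate}
\item addition, subtraction, comparison, locating the leading one, and shifting a word by a variable amount;
\item computing the prefix sums of a list of integers, restarting at marked positions;
\item sorting a list of records by integer keys.
\end{enumerate}
\end{lemma}

\begin{lemma}[Products]\label{lem:prod}
The following tasks are almost linear:
\begin{enumerate}
\item multiplying a list of integers;
\item multiplying a list of upper triangular $2\times2$ integer matrices.
\end{enumerate}
\end{lemma}

\subsection{Approximating Exponential and Logarithm in Almost Linear Size}\label{sec:elem}

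A Taylor series at a $q$-bit argument has too many long terms to write down. We split the argument into $R$ pieces. A piece with many bits will be small, so its series will be short.

\begin{lemma}[Elementary functions]\label{lem:elem}
Given a fixed-point number $x$ with $q$ fractional bits, it is almost linear to compute, within absolute error $2^{-q}$, each of $1/x$ for $x\in[1,2]$, $e^x$ for $|x|<1$, and $\ln x$ for $x\in[1,2]$. Integer division with remainder is also almost linear.
\end{lemma}

\begin{proof}
Define $g$ with $\ell=q$. After increasing $q$ by a constant, it suffices to reach error $O(2^{-q})$ for large $q$. We use the following observation twice. If nonnegative numbers satisfy $\eta_0\le1/8$, $\theta\le1/16$, and $\eta_{j+1}\le\eta_j^g+\theta$ whenever $\eta_j\le1/4$, then
\begin{align}\label{eq:newton}
\eta_j\le8^{-g^j}+2\theta\le1/4\qquad\text{for all }j.
\end{align}
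This follows by induction, since $t\mapsto t^g$ is $\frac12$-Lipschitz on $[0,\frac14]$. In particular, $\eta_R\le8^{-q}+2\theta$.

\emph{Reciprocal.} A table of constant size gives $z$ such that $u:=1-xz$ satisfies $|u|\le1/8$. Compute $z'=z(1+u+\dots+u^{g-1})$ exactly. This takes $O(g)$ products of at most $g$ numbers with $O(q)$ bits each, so it costs $O^*(q)$ by Lemmas~\ref{lem:basic} and~\ref{lem:prod}. We have $1-xz'=u^g$. Truncate $z'$ to $q$ fractional bits and repeat. By~\eqref{eq:newton} with $\eta=|u|$ and $\theta=2^{1-q}$, $R$ rounds suffice.

For integer division, scale the divisor into $[1,2)$ and take $q$ larger than the length of the dividend. One multiplication then gives the quotient up to $\pm1$. A multiplication and a comparison for each candidate identify it.

\emph{Exponential.} By division we may assume $x\ge0$. Write $x=x_1+\dots+x_R$, where $x_1$ consists of the first $g$ fractional bits, and $x_j$ for $j\ge2$ consists of the bits in positions $g^{j-1}+1,\dots,g^j$. Fix $j$, and put $s=g^j$ and $M=\lceil q/g^{j-1}\rceil$. Then $x_j=y/2^s$ for an integer $0\le y<2^s$, and
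\[
\Big|e^{x_j}-\sum_{i=0}^M\frac{x_j^i}{i!}\Big|\le\frac{2x_j^{M+1}}{(M+1)!}\le2^{1-q}.
\]
For $j=1$ the last step uses $(q+1)!\ge2^q$. For $j\ge2$ it uses $x_j<2^{-g^{j-1}}$. By Horner's rule the partial sum is $\phi_1\circ\dots\circ\phi_M(1)$, where $\phi_i(z)=1+x_jz/i$. It therefore equals $(\alpha+\beta)/\gamma$, where
\[
\begin{pmatrix}\alpha&\beta\\0&\gamma\end{pmatrix}
=\begin{pmatrix}y&1\cdot2^s\\0&1\cdot2^s\end{pmatrix}
\begin{pmatrix}y&2\cdot2^s\\0&2\cdot2^s\end{pmatrix}\cdots
\begin{pmatrix}y&M\cdot2^s\\0&M\cdot2^s\end{pmatrix}.
\]
Since $Ms\le qg+g^R$, these matrices have total length $O(M(s+\log q))=O(qg)$. So Lemma~\ref{lem:prod} and one division give $e^{x_j}$ within $O(2^{-q})$ at cost $O^*(q)$. The product of the $R$ results is $e^x+O(2^{-q})$.

\emph{Logarithm.} A table of constant size gives $z$ with $\eta:=|\ln x-z|\le1/8$. Whenever $\eta\le1/4$, we have $|z|<1$, and $u:=1-xe^{-z}$ satisfies $|u|\le2\eta\le\sqrt\eta\le1/2$. As $\ln x=z+\ln(1-u)$, the number
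\[
z'=z-\sum_{i=1}^{2g}u^i/i
\]
is within $2|u|^{2g+1}\le\eta^g$ of $\ln x$. Compute $u$, and then each $u^i/i$, to $2q$ fractional bits with error $O(2^{-2q})$. By the previous parts this costs $O^*(q)$, and it perturbs $z'$ by $\theta=O(g2^{-2q})=O(2^{-q})$. By~\eqref{eq:newton}, $R$ rounds suffice.
\end{proof}

\subsection{Floating-Point Operations in Almost Linear Size}\label{sec:float}

\begin{lemma}[Floating-point operations]\label{lem:float}
For every $\epsilon>0$, each $p$-bit operation with $f$ operands has uniform threshold circuits of constant depth and size $O((fp)^{1+\epsilon})$.
\end{lemma}

\begin{proof}
To round an integer times a power of two, we locate the leading one, shift, compare the discarded bits with one half, and increment if needed. This and the range checks are almost linear by Lemma~\ref{lem:basic}.

\emph{Products and quotients.} For a product, multiply the significands, add the exponents and round. The rounding of a quotient is determined by the signs, the exponents, the integer $\lfloor2^{p+3}|\mu_1|/|\mu_2|\rfloor$, and whether this division leaves a remainder.

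\emph{Sums.} The operands $\mu_i2^{e_i}$ may be exponentially many places apart and may cancel, so we keep the sum in a sparse form. Let $q$ be the least power of two with $q\ge p+\log f+4$, and let $\beta=2^q$. A \emph{record} $(\kappa,c)$ stands for $c\beta^\kappa$. Operand $i$ is a record with key $\kappa=\lfloor e_i/q\rfloor$ and integer coefficient $|c|<2^p\beta$, so it has $O(q)$ bits. To \emph{merge} a list of records, sort it by key and take prefix sums within each run of equal keys. Keep the last sum of each run, and set the other coefficients to zero. Merging is almost linear by Lemma~\ref{lem:basic}.

Merge the operands. Each coefficient now satisfies $|c|\le f2^p\beta\le\beta^2/16$. Write it as $c=u\beta+v$ with integers $|v|\le\beta/2$ and $|u|\le\beta/8$. Replace $(\kappa,c)$ by $(\kappa+1,u)$ and $(\kappa,v)$, and merge again. The exact sum is now $\sum_\kappa d_\kappa\beta^\kappa$ with integer digits $|d_\kappa|\le5\beta/8$. Since $\beta\ge16$,
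\begin{align}\label{eq:tail}
\sum_{\kappa'<\kappa}|d_{\kappa'}|\beta^{\kappa'}\le\tfrac23\beta^\kappa\qquad\text{for every }\kappa.
\end{align}
Sort once more, so that the nonzero digits come first, in decreasing order of key. If there are none, return $0$. Otherwise let $\kappa$ be the first key. In units of $\beta^{\kappa-2}$ the sum is $y+\rho$, where $y=d_\kappa\beta^2+d_{\kappa-1}\beta+d_{\kappa-2}$. By~\eqref{eq:tail}, $|\rho|<1$ and $|y+\rho|\ge\beta^2/3>2^{p+2}$. Also by~\eqref{eq:tail}, the sign $\sigma\in\{-1,0,1\}$ of $\rho$ is the sign of the next nonzero digit, or $0$ if there is none. At this magnitude all rounding boundaries are integers, so $y+\rho$ and $y+\sigma/2$ round alike. Both $y$ and $\sigma$ are obtained from the first four records. We have used a constant number of almost linear steps on $O(f(p+\log f))$ bits.

\emph{Elementary functions.} By Fact~\ref{fact:guard}, relative error $2^{-2p-2}$ before rounding is enough. Apply Lemma~\ref{lem:elem} with $q=5p+20$, and let $\tau$ be its approximation of $\ln2$.

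If $|x|\ge2^{p+2}$, then $e^x$ is out of range. Otherwise truncate $x$ to a number $\tilde x$ with $q$ fractional bits, and put $\kappa=\lfloor\tilde x/\tau\rfloor$. Then $|\kappa|\le2^{p+3}$ and $\tilde x-\kappa\tau\in[0,1)$. The computed value of $2^\kappa e^{\tilde x-\kappa\tau}$ approximates $e^x$ with relative error at most $2^{p+5-q}$.

For $\ln x$, return $0$ if $x=1$. Otherwise $|\ln x|\ge2^{-p-1}$. Write $x=2^\kappa y$ with $y\in[1,2)$, so that $|\kappa|\le2^{p+1}$. The computed value of $\ln y+\kappa\tau$ has absolute error at most $2^{p+2-q}$, and hence relative error at most $2^{2p+3-q}$.

For $\sqrt x$, write $x=2^{2\kappa+\iota}y$ with $\iota\in\{0,1\}$ and $y\in[1,2)$. The computed value of $2^\kappa\exp((\ln y+\iota\tau)/2)$ has relative error at most $2^{3-q}$.
\end{proof}

\begin{remark}\label{rem:subst}
Lemma~\ref{lem:float} can be substituted operation by operation into any constant-depth floating-point computation. If the computation has $E$ operands in total, the result has $O((Ep)^{1+\epsilon})$ wires. This applies to the convolutional evaluation in~\cite{cll24}, with its order of operations unchanged, and to the floating-point Transformers of~\cite{chi24}. In both cases $E$ is quadratic in $L$. For SSMs we now remove that cost too.
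\end{remark}

\subsection{Recurrent SSMs in Almost Linear Size}\label{sec:scan}

\begin{lemma}[Scan]\label{lem:scan}
For every $\epsilon\in(0,1]$ and every integer $k\ge1$, a $p$-bit scan of length $L$ has uniform threshold circuits of depth $O(k)$ and size $O(L^{1+2^{-k}}\,\ov p^{\,1+\epsilon})$. The hidden constants depend only on $\epsilon$.
\end{lemma}

\begin{proof}
Pad the input so that $L=2^\lambda$. We may assume $k\le\lceil\log\lambda\rceil$, since at that value $L^{2^{-k}}\le2$. Put $\lambda_0=0$ and
\[
\lambda_j=\min\big\{\lambda,\ \lambda_{j-1}+\lceil(\lambda_{j-1}+2^{-k}\lambda)/4\rceil\big\},
\]
and let $J$ be the first index with $\lambda_J=\lambda$. Clearly $J\le\lambda$. For $j<J$, the quantity $\lambda_j+2^{-k}\lambda$ grows by a factor of at least $5/4$ per step and stays below $2\lambda$. As $(5/4)^4>2$, we get $J\le4(k+1)$. Level $j$ partitions $[L]$ into intervals of length $G_j=2^{\lambda_j}$. Each of these has $f_j=G_j/G_{j-1}$ children on level $j-1$, and
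\begin{align}\label{eq:fanin}
f_j\le2\big(G_{j-1}L^{2^{-k}}\big)^{1/4}.
\end{align}

\emph{Construction.} An interval acts on the state by a map $h\mapsto\alpha h+\beta$, and token $t$ has $(\alpha,\beta)=(a_t,b_t)$. Consider an interval whose children have pairs $(\alpha_1,\beta_1),\dots,(\alpha_f,\beta_f)$. If the state entering it is $h$, then the state after child $i$ is
\[
\Phi_i(h)=h\,\alpha_1\cdots\alpha_i+\sum_{i'\le i}\beta_{i'}\alpha_{i'+1}\cdots\alpha_i.
\]
This is one round of products followed by one sum. For $j=1,\dots,J$, compute the pair $(\alpha_1\cdots\alpha_f,\Phi_f(0))$ of every interval on level $j$. The state entering the root is $0$. For $j=J,\dots,1$, compute all $\Phi_i(h)$ in every interval on level $j$, which gives the states entering its children. On level $1$ these values are the states $h_t$. We perform these $4J$ rounds with $q$-bit operations, where $q=2p+2\lambda+5$, and round the outputs to $p$ bits.

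\emph{Depth and size.} By Lemma~\ref{lem:float} the depth is $O(J)=O(k)$. An interval on level $j$ uses $O(f_j^2)$ operations with at most $f_j+1$ operands, and each has size $O(f_j^2q^{1+\epsilon})$. By~\eqref{eq:fanin} and $G_{j-1}\ge2^{j-1}$,
\[
\sum_{j=1}^J\frac{L}{G_j}f_j^4=\sum_{j=1}^J\frac{Lf_j^3}{G_{j-1}}\le8L^{1+2^{-k}}\sum_{j=1}^JG_{j-1}^{-1/4}=O(L^{1+2^{-k}}).
\]
Since $q=O(\ov p)$, the size is as claimed.

\emph{Error.} Suppose first that exponents are unbounded. Each operation multiplies its exact result by some $1+\delta$ with $|\delta|\le2^{-q}$. Expanding the computation of $h_t$ by distributivity produces each term $b_sa_{s+1}\cdots a_t$ exactly once. The derivation of a term is a tree with at most $L$ leaves and height at most $4J\le4L$. The term therefore collects at most $4L^2$ factors $1+\delta$, whose product is within $8L^22^{-q}=2^{-2p-2}$ of $1$. Fact~\ref{fact:guard}, with $M=\sum_s|b_sa_{s+1}\cdots a_t|$, gives~\eqref{eq:scan}.

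It remains to check the exponent range. Every input is an integer multiple of $2^{-2^p}$, and the factors of each product depend on disjoint sets of tokens. Rounding preserves being a multiple of a given power of two. By induction, every intermediate value is a multiple of $2^{-L2^p}$. By the expansion above, its magnitude is at most $2L\cdot2^{L(2^p+p)}$. Since $2^q=32L^24^p$, no $q$-bit operation overflows or underflows.
\end{proof}

\subsection{Circuit Size Bound for Selective SSM}\label{sec:ssm}

In the next two theorems the circuit receives both the sequence and the model parameters as input.

\begin{theorem}[Selective SSM]\label{thm:ssm}
Let $\epsilon\in(0,1]$ and $k\ge1$. A selective SSM with operation count $T$ and longest inner product $m$ has a $p$-bit evaluation by $\DLT$-uniform threshold circuits of depth $O(k)$ and size
\[
O\big(T\,\ov p\cdot L^{2^{-k}}(m\,\ov p)^\epsilon\big).
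\]
The hidden constants depend only on $\epsilon$.
\end{theorem}

\begin{proof}
Selection, discretization and the output map consist of a constant number of rounds of $p$-bit operations, since a matrix product is one round of products and one round of sums. The operand counts $f_v$ of these operations satisfy $f_v=O(m)$ and $\sum_vf_v=O(T)$. By Lemma~\ref{lem:float} they take constant depth and size
\[
\sum_vO\big((f_vp)^{1+\epsilon}\big)=O\big(Tp\,(mp)^\epsilon\big).
\]
The $N$ scans run in parallel. By Lemma~\ref{lem:scan} they take depth $O(k)$ and size $O(NL^{1+2^{-k}}\ov p^{\,1+\epsilon})$. Since $NL\le T$, the bound follows.
\end{proof}

\subsection{Circuit Size Bound for Mamba}\label{sec:mamba}

\begin{theorem}[Main result]\label{thm:mamba}
Let $\epsilon\in(0,1]$ and $k\ge1$. A $K$-layer Mamba whose blocks have operation count $T$ and longest inner product $m$ has a $p$-bit evaluation by $\DLT$-uniform threshold circuits of depth $O(Kk)$ and size
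\[
O\big(K\,T\,\ov p\cdot L^{2^{-k}}(m\,\ov p)^\epsilon\big),
\]
where the hidden constants depend only on $\epsilon$. In particular, for constant $K$ and every $\epsilon>0$, there are $\DLT$-uniform threshold circuits of constant depth with $O((Tp)^{1+\epsilon})$ wires.
\end{theorem}

\begin{proof}
Outside its SSM, a block consists of projections, a convolution, activations, an entrywise product, and possibly normalizations and residual sums. These form a constant number of rounds of $p$-bit operations, with $O(m)$ operands each and $O(T)$ operands in total. As in the previous proof, they take constant depth and size $O(Tp(mp)^\epsilon)$. Add the circuit of Theorem~\ref{thm:ssm} and stack $K$ copies.

For the last claim, apply the bound with $\epsilon/3$ in place of $\epsilon$ and with a constant $k$ such that $2^{-k}\le\epsilon/3$. Since $L,m\le T$ and $\ov p=O(p\log T)$, the size is $O(T^{1+2\epsilon/3}(p\log T)^{1+\epsilon/3})=O((Tp)^{1+\epsilon})$.
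\end{proof}

When $L$, $p$ and the dimensions are polynomially bounded, this recovers the membership in $\DLT$-uniform $\TC$ shown in~\cite{cll24}, and with it the hardness results of that paper under $\TC\ne\mathsf{NC}^1$.

\section{Hardness}\label{sec:hard}

We now show that a polynomial overhead is unavoidable at every constant depth. The bound holds for non-uniform circuits, for gates with arbitrary weights, and with the model parameters hardwired.

\begin{theorem}[Wire lower bound]\label{thm:lower}
For every $a\ge1$ there are $c_a,C_a>0$ with the following property. Let $L$ be sufficiently large and let $48\log L\le p\le L^a$. For either form of selection and either discretization, there is a Mamba block with all dimensions equal to $1$ such that every depth-$d$ threshold circuit computing the last output of a $p$-bit evaluation has at least
\[
\Big(\frac{Lp}{32\log L}\Big)^{1+c_a3^{-d}}-C_aLp
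\]
wires.
\end{theorem}

\begin{proof}
We reduce from parity. Let $\lambda=\lfloor\log L\rfloor+1$, $F=\lfloor p/(4\lambda)\rfloor-2$ and $r=\lfloor p/2\rfloor$. As $p\ge24\lambda$, we have $F\ge p/(8\lambda)$, and so $(L-1)F\ge Lp/(32\log L)$. Given bits $z_{t,i}$ for $t<L$ and $0\le i<F$, put $z_{L,i}=0$ and
\[
y_t=2^{\lambda F}+\sum_{i<F}z_{t,i}2^{\lambda i},\qquad X_t=2^ry_t,\qquad Z=\sum_{t\le L}y_t<2^{p/4}.
\]
The leading one of $y_t$ is in a fixed place. Hence every bit in the representation of $X_t$ is a constant or one of the $z_{t,i}$. Since $L<2^\lambda$, no carry crosses between the $\lambda$-bit fields of $Z$. So bit $\lambda i$ of $Z$ is the parity of $\sum_tz_{t,i}$.

Let $\mathcal L_1$, $\mathcal C$ and $\mathcal O$ be identities, let $\mathcal L_2$ be the constant $1$, and let $A_1=-2^{-r}$. As $p\le X_t\le2^{3p/4}$, the number $e^{-X_t}$ is in range and is at most $2^{-p}$. Thus $U_t=X_t(1+O(2^{-p}))$. In the token-wise form, use constant maps to obtain $B_t=C_t=1$ and $\Delta_t=\Softplus(0)=\ln2$. In the global form, take $w_\Delta=0$ and $P^B=P^C=P^\Delta=1$, and let $W^B,W^C,W^\Delta$ read only the last token, with weight $1/X_L$. In both forms, the computed $B_t,C_t,\Delta_t$ equal $1,1,\ln2$ up to relative error $O(2^{-p})$.

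The computed gates satisfy $a_t-1=\Delta_tA_1(1+O(2^{-p/2}))$. Hence under either discretization $b_t=X_t\ln2\cdot(1+O(2^{-p/2}))$, and every product of at most $L$ gates is $1+O(L2^{-p/2})$. All terms in~\eqref{eq:scan} are positive. The last output of any $p$-bit evaluation is therefore
\[
\gamma Z\big(1+O(L2^{-p/2})\big),\qquad\text{where }\gamma=2^r\ln2\cdot\SiLU(1).
\]
We have $ZL2^{-p/2}\le L2^{-p/4}\le L^{-11}$. So for large $L$, dividing the output by $\round_p(\gamma)$ and rounding to the nearest integer recovers $Z$. Adding $F$ of its bits then gives the parity of all the $z_{t,i}$.

By Lemmas~\ref{lem:basic} and~\ref{lem:float}, these final steps take depth $O_a(1)$ and $O_a(p^{1+1/a})=O_a(Lp)$ wires. A depth-$d$ circuit with $W$ wires for the block thus yields a circuit for the parity of $(L-1)F$ bits with depth $d+O_a(1)$ and $W+O_a(Lp)$ wires. Fact~\ref{fact:ips} gives the bound.
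\end{proof}

\begin{corollary}[Tight tradeoffs]\label{cor:tight}
Consider one token-wise block as in Definition~\ref{def:mamba}, with fixed dimensions and kernel width and with its parameters given as input. Let $p\ge48\log L$, and let $S_d$ be the least number of wires in a depth-$d$ threshold circuit for a $p$-bit evaluation. The following hold as $L\to\infty$, and the upper bounds are attained by uniform circuits.
\begin{enumerate}
\item If $p\le\poly(L)$, then for every $\epsilon>0$ some constant $d$ has $S_d=O((Lp)^{1+\epsilon})$, while every constant $d$ has $S_d\ge(Lp)^{1+2^{-O(d)}}$.
\item If $p=L^{o(1)}$, then $S_d=L^{1+2^{-\Theta(d)}}$ for every sufficiently large constant $d$.
\item If $p\le\poly(\log L)$, then depth $\Theta(\log\log L)$ is necessary and sufficient for $L\cdot\poly(\log L)$ wires.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $T=\Theta(L)$ and $m=O(1)$. The upper bound in Part 1 is the last claim of Theorem~\ref{thm:mamba}. For Parts 2 and 3, apply that theorem with $\epsilon=1$, taking $k=\Theta(d)$ and $k=\lceil\log\log L\rceil$ respectively.

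For the lower bounds, embed the block of Theorem~\ref{thm:lower} by setting the unused projection and convolution weights to zero. For constant $d$, the factor $(Lp)^{c_a3^{-d}}$ dominates every power of $\log L$. Hence $S_d\ge(Lp)^{1+c_a3^{-d}/2}$ for large $L$, which proves Parts 1 and 2. In Part 3, $S_d\le L\cdot\poly(\log L)$ forces $L^{c_a3^{-d}}\le\poly(\log L)$. This gives $3^d=\Omega(\log L/\log\log L)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Mamba can be evaluated in uniform constant depth with almost the same work as its recurrence, at any precision and for arbitrary weights. For fixed dimensions, the best exponent of the circuit size tends to $1$ as the depth grows and exceeds $1$ at each constant depth. At subpolynomial precision the excess is exactly exponentially small in the depth.

Two questions remain. At polynomial precision we have found the limiting exponent but not the rate of convergence, where the cost of integer multiplication is one obstacle. For growing dimensions our bound matches the schoolbook operation count, and we do not claim that this count is optimal.

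\begin{thebibliography}{99}
\bibitem{ak10} E. Allender and M. Kouck\'y. Amplifying lower bounds by means of self-reducibility. \emph{J. ACM}, 2010.
\bibitem{anl26} E. Alsmann, L. Noori, and M. Lange. On the expressiveness of state space models via temporal logics. arXiv:2601.19467, 2026.
\bibitem{a61} A. Avizienis. Signed-digit number representations for fast parallel arithmetic. \emph{IRE Trans. Electronic Computers}, 1961.
\bibitem{bis90} D. A. M. Barrington, N. Immerman, and H. Straubing. On uniformity within $\mathsf{NC}^1$. \emph{J. Comput. Syst. Sci.}, 1990.
\bibitem{bbl92} P. Beame, E. Brisson, and R. Ladner. The complexity of computing symmetric functions using threshold circuits. \emph{Theor. Comput. Sci.}, 1992.
\bibitem{b76} R. P. Brent. The complexity of multiple-precision arithmetic. In \emph{The Complexity of Computational Problem Solving}, 1976.
\bibitem{ct19} L. Chen and R. Tell. Bootstrapping results for threshold circuits ``just beyond'' known lower bounds. In \emph{STOC}, 2019.
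\bibitem{cll24} Y. Chen, X. Li, Y. Liang, Z. Shi, and Z. Song. The computational limits of state-space models and Mamba via the lens of circuit complexity. arXiv:2412.06148, 2024.
\bibitem{chi24} D. Chiang. Transformers in uniform $\mathsf{TC}^0$. \emph{TMLR}, 2025.
\bibitem{dg24} T. Dao and A. Gu. Transformers are SSMs: Generalized models and efficient algorithms through structured state space duality. In \emph{ICML}, 2024.
\bibitem{ge16} M. T. Goodrich and A. Eldawy. Parallel algorithms for summing floating-point numbers. In \emph{SPAA}, 2016.
\bibitem{gd23} A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
\bibitem{hl86} J. H{\aa}stad and T. Leighton. Division in $O(\log n)$ depth using $O(n^{1+\epsilon})$ processors. Manuscript, 1986.
\bibitem{hab02} W. Hesse, E. Allender, and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J. Comput. Syst. Sci.}, 2002.
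\bibitem{ips97} R. Impagliazzo, R. Paturi, and M. E. Saks. Size--depth tradeoffs for threshold circuits. \emph{SIAM J. Comput.}, 1997.
\bibitem{l85} T. Leighton. Tight bounds on the complexity of parallel sorting. \emph{IEEE Trans. Computers}, 1985.
\bibitem{mjl26} W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
\bibitem{mps24} W. Merrill, J. Petty, and A. Sabharwal. The illusion of state in state-space models. In \emph{ICML}, 2024.
\bibitem{ncb26} F. Nowak, R. Cotterell, and R. Boumasmoud. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765, 2026.
\bibitem{rt92} J. H. Reif and S. R. Tate. On threshold circuits and polynomial computation. \emph{SIAM J. Comput.}, 1992.
\bibitem{skrc26} M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.
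\bibitem{sr88} N. Shankar and V. Ramachandran. Efficient parallel circuits and algorithms for division. \emph{Inf. Process. Lett.}, 1988.
\bibitem{t63} A. L. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. \emph{Soviet Math. Doklady}, 1963.
\bibitem{v17} A. Vaswani et al. Attention is all you need. In \emph{NeurIPS}, 2017.
\bibitem{zlws26} N. Zubi\'c, Q. Li, Y. Wang, and D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.
\end{thebibliography}

\appendix

\section{Integer Arithmetic}\label{app:int}

We keep the notation $R$, $g$ and $O^*$ of Section~\ref{sec:main}. An input list has $M$ items of $b$ bits, so $\ell=Mb$. By padding, $M$ and $b$ are powers of two.

\subsection{Computing Sums and Sorting}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
All prefix products of at most $\ell$ elements of a monoid can be computed on a tree of fan-in at most $g$ and height at most $R$. Going up, compute the product of the leaves below each node. Going down, compute the product of the leaves to the left of each node. Each node needs two products of at most $g$ elements, and the number of nodes is linear in the number of leaves.

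\emph{Part 1.} The carries of an addition are prefix products in the monoid $\{$kill, propagate, generate$\}$. The leading one is found from prefix $\mathsf{OR}$s. In both monoids a product of $g$ elements has a constant-depth circuit of size $O^*(1)$. Subtraction and comparison reduce to addition. A shift by less than $\ell$ takes $R$ rounds, one for each base-$g$ digit of the amount, in which each output bit is a $g$-way multiplexer. A larger shift clears the word.

\emph{Part 2.} Work modulo $2^{b'}$, where $b'=b+\log M+1$. To add $g$ integers, cut them into columns of $g$ bits and add each column by Fact~\ref{fact:hab}. A column sum has at most $2g$ bits. So the sums of the even columns concatenate to one integer and those of the odd columns to another. Add the two by Part 1. The cost is $O^*(b)$.

Prefix sums with restarts are prefix products for the associative operation
\[
(\chi,x)(\chi',x')=(\chi\vee\chi',\ x'+(1-\chi')x),
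\]
where $\chi$ is the mark. A product of $g$ such pairs takes $O(g)$ $\mathsf{OR}$s of marks and a sum of $g$ masked integers. The total cost is $O^*(Mb)$.

\emph{Part 3.} To sort $O(g)$ records, compare all pairs, breaking ties by position. Then count to find the rank of each record and route the records by rank. This costs $O^*(b)$. For a longer list, apply Fact~\ref{fact:col} with $s=2^{\lfloor(\log M-1)/3\rfloor}$ and $r=M/s=O(M^{2/3})$, and sort the columns recursively. After $j$ levels, where $(2/3)^j\le1/R$, the columns have length $O(g)$. There are $4^j=O(1)$ rounds, each on $O(M)$ records. The total cost is $O^*(Mb)$.
\end{proof}

\subsection{Computing Products}

\begin{proof}[Proof of Lemma~\ref{lem:prod}]
\emph{Part 1.} The sign is found by counting the negative factors, so assume that all factors are nonnegative. Put $f=2^{\lceil(\log\ell)/R^2\rceil}$. Then $f\le g$ and $f^R=O(g)$. We first multiply $f$ integers of $s\le\ell$ bits at cost $O^*(s)$, by a multivariate form of evaluation and interpolation~\cite{t63}.

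Let $r$ be the least positive integer with $g^r\ge s$, so that $r\le R$ and $g^r\le gs$. Indexing the bits of a factor $x$ in base $g$ gives
\[
x=P_x(2,2^g,\dots,2^{g^{r-1}}),
\]
where $P_x$ has coefficients in $\{0,1\}$ and degree less than $g$ in each variable. The product $Q$ of the $f$ polynomials has degree less than $fg$ in each variable. Evaluate each $P_x$ on the grid $\{0,\dots,fg-1\}^r$, multiply pointwise, and interpolate to obtain $Q$. Evaluation and interpolation proceed one axis at a time, with all lines along that axis treated in parallel.

Every value or coefficient that occurs is a nonnegative integer of magnitude at most $(g^r(fg)^{gr})^f$. It therefore has at most $w$ bits, for a power of two $w=O(g^3)$. By Fact~\ref{fact:hab}, evaluation along one line and multiplication at one point cost $O^*(1)$. So does interpolation of a univariate polynomial $P$ along one line, because its coefficients are the base-$2^w$ digits of
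\[
P(2^w)=\sum_{i=0}^{fg-1}P(i)\,\frac{\prod_{j\ne i}(2^w-j)}{\prod_{j\ne i}(i-j)},
\]
and each quotient here is an integer. The grid has $(fg)^r=O(g^2s)$ points. So the coefficients of $Q$ cost $O^*(s)$ in total.

It remains to compute $Q(2,2^g,\dots,2^{g^{r-1}})$. Write each exponent vector as $gu+v$, with $u\in\{0,\dots,f-1\}^r$ and $v\in\{0,\dots,g-1\}^r$. Fix $u$ and a bit position $i<w$. As $v$ varies, the $i$-th bits of the coefficients form a $g^r$-bit integer, which enters the result shifted by $i+\sum_{j=0}^{r-1}u_jg^{j+1}$ places. We obtain $f^rw=O^*(1)$ integers of $O^*(s)$ bits and add them by Lemma~\ref{lem:basic}.

Now multiply the whole list along a tree of fan-in $f$, padding the root with ones if necessary. The height is at most $R^2$. On each level the subproducts have total length at most $\ell$, so each level costs $O^*(\ell)$.

\emph{Part 2.} The product of $g$ matrices $\left(\begin{smallmatrix}\alpha_i&\beta_i\\0&\gamma_i\end{smallmatrix}\right)$ has diagonal entries $\prod_i\alpha_i$ and $\prod_i\gamma_i$, and corner entry
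\[
\sum_{i=1}^g\alpha_1\cdots\alpha_{i-1}\,\beta_i\,\gamma_{i+1}\cdots\gamma_g.
\]
For $s$-bit entries these $g+2$ products and one sum cost $O^*(s)$. A product of $j$ input matrices has entries of at most $j(b+1)$ bits. So in a tree of fan-in $g$, each of the at most $R$ levels holds $O(\ell)$ bits and costs $O^*(\ell)$.
\end{proof}

\section{Uniformity}\label{app:unif}

Fix $\epsilon$. Each circuit for Lemmas~\ref{lem:basic}--\ref{lem:float} is obtained by a constant number of sequential compositions and parallel repetitions. The basic pieces are single gates, constant tables, and the uniform circuits of Fact~\ref{fact:hab}. Place identity gates at the inputs and outputs of every subcircuit, which changes the size and depth by constant factors. Name a gate by the stage and copy indices of the subcircuits that contain it, followed by its name in the innermost piece. A name then has a constant number of fields of $O(\log n)$ bits.

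A wire inside a circuit of Fact~\ref{fact:hab} is recognized by checking that the outer fields agree and running the machine for that circuit. For the other wires, we index arrays by tuples and pad to powers of two whenever an array is flattened. All radices, tree fan-ins and column lengths are powers of two. Hence each wiring rule above takes a constant number of additions, comparisons, and splittings or concatenations of bit fields. In particular:
\begin{itemize}
\item the permutations of columnsort rotate the bits of an index or add $\pm r/2$ to it;
\item the offset $\sum_ju_jg^{j+1}$ in the proof of Lemma~\ref{lem:prod} is a concatenation, because $u_j<f\le g$;
\item the bits of the constants $i\cdot2^s$ in Lemma~\ref{lem:elem}, and of the interpolation nodes, are read from a copy index.
\end{itemize}
Long constants such as $\ln2$ are computed by the circuit itself. Each of these tests takes time $O(\log n)$.

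The scan adds a level, an interval and a constant number of child indices to each name. Its numbers $\lambda_j$ are computed in $O(\log\log L)$ steps on integers of $O(\log\log L)$ bits, which takes time $O(\log n)$. Finally, Definitions~\ref{def:ssm} and~\ref{def:mamba} add a layer index and a constant number of array indices. Their wiring needs only comparisons and subtractions of these indices. All the circuit families are therefore $\DLT$-uniform.

\end{document}
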